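\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{A Short Derivation of the Age of Incorrect Information of a Binary Symmetric Source under Threshold Policies and Random Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the Age of Incorrect Information (AoII) of threshold policies over a channel with random delay. The source is a two-state symmetric Markov chain with transition probability $0<p\leq\frac12$, transmissions cannot be preempted, and the receiver keeps the last update it received. For i.i.d.\ delays that are bounded or cut off by a timeout, Chen and Ephremides reduced the expected AoII to a linear system whose size grows with the threshold. We give a shorter derivation that needs no linear system. A moment identity shows that only two stationary quantities matter: the rate of transmissions that start with an incorrect estimate, and their mean starting AoII. Counting level crossings gives both. The result is an explicit formula for every threshold, valid for i.i.d.\ transmission durations with finite mean. The original theorems are recovered in their original form.
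\end{abstract}

\section{Introduction}
A receiver that tracks a remote source is harmed less by old information than by information that stays wrong. The Age of Information (AoI)~\cite{kaul} measures how old the receiver's information is. The Age of Incorrect Information (AoII)~\cite{maatouk} measures how long it has been wrong. Random delay makes AoII hard to evaluate, because the source keeps moving while an update travels. An arriving update can therefore spoil an estimate that has meanwhile become correct.

Chen and Ephremides~\cite{source} evaluated threshold policies in this situation, for a two-state symmetric source and a channel without preemption. Their main result is an exact procedure for the expected AoII. For threshold $\tau$ and maximal duration $t_{max}$, one solves a linear system in $t_{max}+\tau+2$ unknowns \cite[Theorem~1]{source}, weights the solution by the AoII accumulated during a transmission, and adds a tail term \cite[Theorems~3 and~4]{source}. The system is solved explicitly for $\tau=0$ and $\tau=1$.

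The same method appears in~\cite{delay,timeout,journal}, and we know of no other exact derivation for this model. Closed forms for all thresholds are known when a transmission is completed within one slot~\cite{maatouk,salimnejad}. Cycle arguments have been applied to AoII under random access~\cite{munari} and hybrid ARQ~\cite{harq}. Random delay with preemption is treated in~\cite{preempt} and, for general Markov sources and phase-type delay, in~\cite{cosandal}. In~\cite{cosandal} an update is preempted as soon as the source changes, so an incorrect update never arrives and the difficulty above is absent.

Our approach is to compare with the policy that never transmits. The two systems obey the same dynamics except when the estimate changes, so we charge a correction to those slots only. The AoII accumulated during a transmission is then never needed. From~\cite{source} we take the model, the chain of slots in which the channel is idle, and the observation that its transition law splits into a fixed part and a shifted part. The other tools are standard. Averaging a drift equation is the idea behind rate conservation~\cite{miyazawa} and the stochastic hybrid systems method for AoI~\cite{yates}. Balancing the flow across a level is classical~\cite{brill,kelly}, and a related sample-path analysis of AoI is given in~\cite{inoue}.

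For this model, with $0<p\leq\frac12$ and i.i.d.\ durations of finite mean, we contribute the following. 1) We find the stationary probabilities without solving a linear system. 2) We derive an explicit expected AoII for every threshold, by one argument that covers both delay assumptions of~\cite{source}. 3) Under those assumptions, we recover the linear system and the tail formulas of~\cite{source}, and show that the system has a unique solution. Apart from elementary facts about Markov chains, the only result we quote is the renewal-reward theorem.

Section~\ref{sec-system} fixes the model and Section~\ref{sec-analysis} states the results. Section~\ref{sec-numerical} works out two examples. Full proofs are in the appendices.

\section{System Overview}\label{sec-system}
\subsection{System Model}
Time is slotted. Between consecutive slots, the source $X_k\in\{0,1\}$ flips with probability $p$, independently of the past. As in~\cite{source}, we take $p\leq\frac12$, and we exclude the constant source $p=0$. We write
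\[
q\triangleq1-p,\qquad \lambda\triangleq1-2p=q-p,\qquad 0^0\triangleq1.
\]
A slot at whose beginning the channel is idle is a \emph{decision slot}. Only then can a transmission start. Each transmission has a duration $L\in\{1,2,\dots\}$ and a delivery indicator $D\in\{0,1\}$. The pairs $(L,D)$ are i.i.d.\ and independent of the source, and $\E L<\infty$. If a transmission starts in slot $k$, the next decision slot is $k+L$. If also $D=1$, the receiver's estimate becomes $\hat X_{k+L}=X_k$. The estimate changes in no other way, and the transmitter knows it through instantaneous feedback. These conventions hold throughout the paper.

The two settings of~\cite{source}, in which $T$ denotes the delay, are special cases.
\begin{itemize}
\item \textbf{Assumption 1} (bounded delay): $L=T\leq t_{max}$ and $D=1$.
\item \textbf{Assumption 2} (timeout): $L=\min\{T,t_{max}\}$ and $D=\ind\{T\leq t_{max}\}$.
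\end{itemize}

\subsection{Age of Incorrect Information}
Slot $k$ is \emph{correct} if $X_k=\hat X_k$. Following~\cite{source}, we let slot $0$ be a correct decision slot. The AoII and the expected AoII are
\[
\Delta_k\triangleq k-\max\{h\leq k:X_h=\hat X_h\},\qquad
\bar\Delta\triangleq\lim_{K\to\infty}\frac1K\,\E\sum_{k=0}^{K-1}\Delta_k .
\]
Put $\sigma_k=-1$ if slot $k$ is correct and $\sigma_k=1$ otherwise. On every sample path,
\begin{equation}\label{eq-path}
\Delta_{k+1}=\Delta_k\ind\{\sigma_{k+1}=\sigma_k\}+\frac{1+\sigma_{k+1}}2 .
\end{equation}

\subsection{System Dynamics}
Let $F_k\triangleq\ind\{\hat X_{k+1}\neq\hat X_k\}$. For the analysis, let the history $\mathcal H_k$ consist of $X_0,\dots,X_k$ and the start times and pairs $(L,D)$ of all transmissions started up to and including slot $k$. It determines $F_k$ and is independent of the next flip of the source. The sign $\sigma$ is preserved exactly when the source and the estimate both change or both stay. Hence
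\begin{equation}\label{eq-keep}
\Pr(\sigma_{k+1}=\sigma_k\mid\mathcal H_k)=q-\lambda F_k\in\{p,q\}.
\end{equation}
Together with \eqref{eq-path}, this gives two drift equations:
\begin{equation}\label{eq-drift}
\E[\sigma_{k+1}\mid\mathcal H_k]=\lambda(1-2F_k)\sigma_k,\qquad
\E\Big[\Delta_{k+1}-\frac{1+\sigma_{k+1}}2\;\Big|\;\mathcal H_k\Big]=(q-\lambda F_k)\Delta_k .
\end{equation}

\section{AoII Analysis}\label{sec-analysis}
\begin{definition}[Threshold policy]
For $\tau\in\{0,1,\dots\}\cup\{\infty\}$, policy $\tau$ transmits in a decision slot $k$ if and only if $\Delta_k\geq\tau$. Its expected AoII is $\bar\Delta_\tau$.
\end{definition}

A \emph{step} consists of a decision slot and all later slots before the next decision slot. Let $P_{i,j}(a)$ be the probability that a step leads from AoII $i$ to AoII $j$ in the next decision slot, where $a=1$ for a transmission and $a=0$ for waiting. Under policy $\tau$, the AoII in decision slots is a Markov chain with transition probabilities $P_{i,j}\triangleq P_{i,j}(\ind\{i\geq\tau\})$.

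Let $N\geq1$ be the first correct decision slot after slot $0$. For a per-slot quantity $Y_k$, we define
\[
\av Y\triangleq\frac1{\E N}\,\E\sum_{k=0}^{N-1}Y_k,\qquad\text{and}\qquad
\pi_i\triangleq\av{\ind\{\text{decision slot with AoII }i\}}.
\]

\begin{lemma}\label{lem-cycle}
Under every threshold policy, $\E N<\infty$ and $\bar\Delta_\tau=\av\Delta<\infty$. The number $\pi_i$ is the steady-state probability of a decision slot with AoII $i$, and
\begin{equation}\label{eq-balance}
\pi_j=\sum_i\pi_iP_{i,j}\quad(j\geq0),\qquad \sum_{i<\tau}\pi_i+\E L\sum_{i\geq\tau}\pi_i=1 .
\end{equation}
\end{lemma}
\begin{proof}
Whatever the past, the next slot is correct with probability at least $p$. See Appendix~\ref{pf-cycle}.
\end{proof}

\subsection{Multi-step State Transition Probability}
By \eqref{eq-keep}, a waiting step from $0$ leads to $1$ with probability $p$, and a waiting step from $i\geq1$ leads to $i+1$ with probability $q$. Otherwise it leads to $0$. For transmissions we use the tails $G_k(i)\triangleq\sum_{j>k}P_{i,j}(1)$. Writing $\E[Z;A]$ for $\E[Z\ind\{A\}]$, we put
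\[
r\triangleq q-\lambda D,\qquad w_t\triangleq\E[rq^{L-1};L=t],\qquad \alpha\triangleq\sum_tw_t\leq q<1 .
\]
Thus $w_t$ is the probability that a transmission lasts $t$ slots and an error present at its start survives it. Note that $w_t=0$ for $t\leq0$.

\begin{lemma}\label{lem-tail}
For $k\geq0$ and $i\geq1$,
\begin{equation}\label{eq-tail}
G_k(0)=\E\Big[q^k\,\frac{1-\lambda^{L-k}}2;L>k\Big],\qquad
G_k(i)=g_k+\sum_{t=k-i+1}^{k}w_t,
\end{equation}
where
\[
g_0\triangleq\frac{1+\E[(1-2D)\lambda^L]}2,\qquad
g_k\triangleq\E\Big[rq^{k-1}\,\frac{1+\lambda^{L-k}}2;L>k\Big]\quad(k\geq1).
\]
Consequently, with $g_{-1}\triangleq1$ and $\nu_j\triangleq g_{j-1}-g_j-w_j$,
\begin{equation}\label{eq-kernel}
P_{i,j}(1)=\nu_j+w_{j-i}\qquad(i\geq1,\ j\geq0).
\end{equation}
\end{lemma}
\begin{proof}
The AoII exceeds $k$ exactly when the last $k+1$ slots are incorrect. See Appendix~\ref{pf-tail}.
\end{proof}

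\subsection{Stationary Distribution}
Fix $\tau<\infty$, and put $\theta\triangleq\max\{\tau,1\}$ and $G_k\triangleq G_k(\theta)$. Only steps that start with AoII at least $\theta$ can change the estimate. We summarize them by
\[
R\triangleq\sum_{i\geq\theta}\pi_i,\qquad M\triangleq\sum_{i\geq\theta}(i-\theta)\pi_i .
\]

\begin{theorem}\label{thm-stationary}
For $0\leq\tau<\infty$, we have $R=1/\ell$ and $M=m/\ell$. Here, for $\tau\geq1$,
\begin{equation}\label{eq-lm}
\ell=\E L+\frac{1-G_0}p+2\sum_{k=1}^{\tau-1}\frac{1-G_k}{q^k},\qquad
m=\frac1{1-\alpha}\sum_{k\geq\tau}G_k ,
\end{equation}
and for $\tau=0$, with $c\triangleq(1-G_0)/G_0(0)$,
\begin{equation}\label{eq-lm0}
\ell=(1+c)\,\E L,\qquad m=\frac1{1-\alpha}\sum_{k\geq1}\big(G_k+c\,G_k(0)\big).
\end{equation}
\end{theorem}
\begin{proof}
Crossings of the levels below $\theta$ give $R$, and crossings of the remaining levels give $M$. See Appendix~\ref{pf-stationary}.
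\end{proof}

\begin{remark}\label{rem-pi}
The proof also gives each $\pi_j$ with $j<\theta$ explicitly. By \eqref{eq-balance} and \eqref{eq-kernel}, the others follow one at a time from
\[
\pi_j=\sum_{i<\theta}\pi_iP_{i,j}+R\nu_j+\sum_{i=\theta}^{j-1}w_{j-i}\pi_i\qquad(j\geq\theta).
\]
\end{remark}

\subsection{Expected AoII}
\begin{theorem}\label{thm-main}
Let $0<p\leq\frac12$ and $\E L<\infty$, and put
\[
\beta\triangleq\E\Big[D\Big(\lambda^{L-1}+\frac1{2p}\Big)\Big],\qquad \gamma\triangleq\E[Dq^{L-1}].
\]
Then $\bar\Delta_\infty=\frac1{2p}$, and for $0\leq\tau<\infty$, with $\ell$ and $m$ as in Theorem~\ref{thm-stationary},
\begin{equation}\label{eq-main}
\bar\Delta_\tau=\frac1{2p}-\frac{\lambda}{p\,\ell}\big(\beta+\gamma(\theta-1+m)\big).
\end{equation}
\end{theorem}
\begin{proof}
We average the two drift equations \eqref{eq-drift}. See Appendix~\ref{pf-main}.
\end{proof}

Under either assumption of~\cite{source}, $G_k$ and $G_k(0)$ vanish for $k\geq t_{max}+\theta$, so all sums in \eqref{eq-lm}--\eqref{eq-main} are finite. This completes the evaluation of the threshold policy.

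We now recover the form in which~\cite{source} states its result. Let $C(i,1)$ be the expected total AoII over a transmission step from AoII $i$. Put $\omega\triangleq t_{max}+\tau+1$, $\kappa\triangleq\E[1-q^L]/p$, and
\[
\Pi\triangleq\sum_{i\geq\omega}\pi_i,\qquad
\Sigma\triangleq\sum_{i\geq\omega}C(i,1)\pi_i,\qquad
\Pi_t\triangleq w_t\Big(\sum_{i=\omega-t}^{\omega-1}\pi_i+\Pi\Big).
\]

\begin{corollary}[Theorems 1, 3 and 4 of \cite{source}]\label{cor-source}
Under Assumption 1 or 2 and for $0\leq\tau<\infty$, the vector $(\pi_0,\dots,\pi_{\omega-1},\Pi)$ is the unique solution of
\begin{equation}\label{eq-system}
\begin{gathered}
\pi_j=\sum_{i<\omega}\pi_iP_{i,j}+\nu_j\Pi\quad(0\leq j<\omega),\qquad \Pi=\sum_{t=1}^{t_{max}}\Pi_t,\\
\sum_{i<\tau}\pi_i+\E L\,\Big(\sum_{i=\tau}^{\omega-1}\pi_i+\Pi\Big)=1 .
\end{gathered}
\end{equation}
Moreover, $\bar\Delta_\tau=\sum_{i<\tau}i\pi_i+\sum_{i=\tau}^{\omega-1}C(i,1)\pi_i+\Sigma$, and
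\begin{equation}\label{eq-Sigma}
\Sigma=\frac1{1-\alpha}\sum_{t=1}^{t_{max}}\Big(w_t\sum_{i=\omega-t}^{\omega-1}C(i,1)\pi_i+\kappa t\,\Pi_t\Big).
\end{equation}
\end{corollary}
\begin{proof}
By \eqref{eq-kernel}, the states $i\geq\omega$ can be merged into one. See Appendix~\ref{pf-source}.
\end{proof}

\begin{remark}
The notation translates as follows. In~\cite{source}, $\E L$ is written $ET$ and $\kappa t$ is written $\Delta_t'$. Our $w_t$ is $p_tP^t_{1,1+t}(1)$ under Assumption 1 and $\Upsilon(\cdot,t)$ under Assumption 2. The cases listed in \cite[Theorem~1]{source} arise from \eqref{eq-system} by inserting the waiting probabilities and collecting the terms with $i\geq\max\{\theta,j\}$. These share the coefficient $P_{i,j}(1)=\nu_j$, which is zero for $j\geq t_{max}$. The formulas of \cite[Corollary~2]{source} for $\tau=0,1$ are those of Remark~\ref{rem-pi}, together with the equation $\Pi=\sum_t\Pi_t$ solved for $\Pi$. Finally, \cite[Theorem~2]{source} is the case $\tau=\infty$ of Theorem~\ref{thm-main}.
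\end{remark}

\section{Numerical Results}\label{sec-numerical}
The table gives exact values for $p=\frac14$ and $t_{max}=2$. In the first example $(\beta,\gamma)=(\frac52,\frac34)$, and in the second $(\beta,\gamma)=(\frac{17}8,\frac{11}{16})$.
\begin{center}
\begin{tabular}{c|ccc|ccc}
&\multicolumn{3}{c|}{Assumption 1, $T=2$}&\multicolumn{3}{c}{Assumption 2, $\Pr(T=t)=2^{-t}$}\\
$\tau$&$\ell$&$m$&$\bar\Delta_\tau$&$\ell$&$m$&$\bar\Delta_\tau$\\\hline
$0$&$16/3$&$11/13$&$343/416$&$9/2$&$1$&$3/4$\\
$1$&$9/2$&$6/13$&$86/117$&$4$&$8/11$&$11/16$\\
$2$&$20/3$&$6/13$&$479/520$&$35/6$&$8/11$&$121/140$
\end{tabular}
\end{center}
As a check on \eqref{eq-main}, we can instead add up the costs of the steps, as in~\cite{source}. Here $C(0,1)=p\Pr(L=2)$ and $C(i,1)=i+q(i+1)\Pr(L=2)$ for $i\geq1$. The sum $\sum_{i<\tau}i\pi_i+\sum_{i\geq\tau}C(i,1)\pi_i$ returns the same six values. In both examples $\tau=1$ is better than $\tau=0$, in line with the numerical findings of~\cite{source}.

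\section{Conclusion}
For a two-state symmetric source with $0<p\leq\frac12$ and a channel without preemption, the expected AoII of a threshold policy depends on the stationary distribution only through one rate and one first moment. Computing these directly removes the cost tables, the truncation level and the linear system from the analysis of~\cite{source}. It also handles bounded delay and timeout together, and requires only that the i.i.d.\ durations have finite mean. The argument relies on the source having two symmetric states, which is what makes the drift equations close. We make no claim about other sources or about which policy is optimal.

\appendices
\section{Proof of Lemma \ref{lem-cycle}}\label{pf-cycle}
We use the renewal-reward theorem in the following form \cite[Section~3.6]{ross}. Suppose nonnegative rewards $Y_k$ split into i.i.d.\ cycles whose length and total reward have finite means. Then $\frac1K\E\sum_{k<K}Y_k$ converges to the mean reward per cycle divided by the mean cycle length.

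By \eqref{eq-keep}, given $\mathcal H_k$, slot $k+1$ is correct with probability at least $p$. Applied to the last slot of each step, this shows that the mean number of steps before $N$ is at most $1/p$. Given the earlier steps, a step has mean length at most $\E L$, so $\E N\leq\E L/p$. Applied to $n$ consecutive slots, the same bound gives $\Pr(\Delta_k\geq n)\leq q^n$.

The AoII and the channel start afresh at $N$. Taking indicators as rewards, we find that $\pi_i$ is the long-run fraction of slots that are decision slots with AoII $i$, and that $\av{\ind\{\Delta\geq n\}}\leq q^n$. Summing over $n$ gives $\av\Delta<\infty$. Taking $\Delta_k$ as the reward now gives $\bar\Delta_\tau=\av\Delta$.

Let $\E_i$ denote expectation for a step that starts from AoII $i$. A cycle contains on average $\pi_i\E N$ such steps, and the law of a step given the earlier ones depends only on $i$. Hence, for rewards determined by the current step and with $\av{|Y|}<\infty$,
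\begin{equation}\label{eq-step}
\av Y=\sum_i\pi_i\,\E_i\Big[\sum_{k\text{ in the step}}Y_k\Big].
\end{equation}
The choice $Y=1$ gives the normalization in \eqref{eq-balance}. Next, let $Y_k$ indicate that $k+1$ is a decision slot with AoII $j$. The right side of \eqref{eq-step} is $\sum_i\pi_iP_{i,j}$. The left side is $\pi_j$, because slots $0$ and $N$ are both correct decision slots.\hfill$\square$

\section{Proof of Lemma \ref{lem-tail}}\label{pf-tail}
Number the slots from the start of the transmission and condition on $(L,D)$. If $i\geq1$, the update differs from the estimate, so $F_n=0$ for $n<L-1$ and $F_{L-1}=D$. By \eqref{eq-drift}, the mean of $\sigma_n$ is then $\lambda^n$ for $n<L$ and $(1-2D)\lambda^L$ for $n=L$. If $i=0$, the estimate does not change, and the mean of $\sigma_n$ is $-\lambda^n$ for $n\leq L$.

For $k<L$, we have $\Delta_L>k$ exactly when $\sigma_{L-k}=1$ and the sign is preserved in the remaining $k$ transitions. The first event has probability $(1+\E[\sigma_{L-k}\mid L,D])/2$. For $k\geq1$, by \eqref{eq-keep}, the second has conditional probability $rq^{k-1}$ if $i\geq1$ and $q^k$ if $i=0$. Averaging over $(L,D)$ gives $g_k$ and the stated value of $G_k(0)$.

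For $k\geq L$, we have $\Delta_L>k$ exactly when slots $0,\dots,L$ are all incorrect and $i+L>k$. This is impossible if $i=0$, and contributes $\sum_{k-i<t\leq k}w_t$ if $i\geq1$. This proves \eqref{eq-tail}. Taking $G_{j-1}(i)-G_j(i)$, with $G_{-1}(i)=1$, gives \eqref{eq-kernel}.\hfill$\square$

\section{Proof of Theorem \ref{thm-stationary}}\label{pf-stationary}
For $i\geq\theta$, equation \eqref{eq-tail} gives $G_k(i)-G_k=\sum_tw_t\ind\{t+\theta\leq k<t+i\}$. Therefore
\begin{equation}\label{eq-shift}
G_k(i)=G_k\quad(k<\theta),\qquad \sum_{k\geq\theta}G_k(i)=\sum_{k\geq\theta}G_k+\alpha(i-\theta).
\end{equation}
Summing the balance equations \eqref{eq-balance} over $j>k$ gives
\begin{equation}\label{eq-cut}
\sum_{j>k}\pi_j=\sum_i\pi_i\sum_{j>k}P_{i,j}.
\end{equation}
Equivalently, the flow from $\{0,\dots,k\}$ to its complement equals the flow back.

\emph{The rate $R$.} Let $\tau\geq1$ and $B_k\triangleq\sum_{j=k}^{\tau-1}\pi_j$, so that $B_\tau=0$. A level $k<\tau$ is crossed upward only by a waiting step from $k$. By \eqref{eq-shift}, equality of the flows reads
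\[
p\pi_0=pB_1+R(1-G_0),\qquad q\pi_k=pB_{k+1}+R(1-G_k)\quad(1\leq k<\tau).
\]
Since $\pi_k=B_k-B_{k+1}$, the second equation says $qB_k=B_{k+1}+R(1-G_k)$. Hence
\[
B_k=R\sum_{j=k}^{\tau-1}q^{k-j-1}(1-G_j)\quad(1\leq k\leq\tau),\qquad \pi_0=B_1+\frac{R(1-G_0)}p .
\]
The normalization $\pi_0+B_1+R\,\E L=1$ becomes $R\ell=1$.

For $\tau=0$, equality of the flows at level $0$ reads $\pi_0G_0(0)=R(1-G_0)$, and $G_0(0)\geq p>0$. So $\pi_0=cR$, and the normalization $(\pi_0+R)\,\E L=1$ again becomes $R\ell=1$.

\emph{The moment $M$.} Sum \eqref{eq-cut} over $k\geq\theta$. The left side becomes $M$. Waiting steps contribute nothing to the right side, since they lead to AoII at most $\tau$. By \eqref{eq-shift},
\[
M=R\sum_{k\geq\theta}G_k+\alpha M+\ind\{\tau=0\}\,\pi_0\sum_{k\geq1}G_k(0).
\]
Since $M\leq\av\Delta<\infty$ and $\alpha<1$, we obtain $M=mR$.\hfill$\square$

\section{Proof of Theorem \ref{thm-main}}\label{pf-main}
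Sum the drift equations \eqref{eq-drift} over $k<N$ and take expectations. This is permitted because $\mathcal H_k$ determines whether $k<N$, and all sums converge absolutely by Lemma~\ref{lem-cycle}. Since $(\Delta_N,\sigma_N)=(\Delta_0,\sigma_0)$, we get
\[
\av\sigma=\lambda\av\sigma-2\lambda\av{F\sigma},\qquad
\av\Delta-\frac{1+\av\sigma}2=q\av\Delta-\lambda\av{F\Delta}.
\]
The first equation gives $\av\sigma=-\lambda\av{F\sigma}/p$. Substituting into the second,
\begin{equation}\label{eq-identity}
\bar\Delta_\tau=\frac1{2p}-\frac\lambda p\Big\langle F\Big(\Delta+\frac\sigma{2p}\Big)\Big\rangle .
\end{equation}
For $\tau=\infty$ we have $F=0$, and the claim follows.

For $\tau<\infty$, $F$ equals $D$ in the last slot of each step that starts from some $i\geq\theta$, and is zero elsewhere. Number the slots of such a step from $0$ to $L-1$. For $0\leq n<L$,
\begin{equation}\label{eq-free}
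\E_i[\sigma_n\mid L,D]=\lambda^n,\qquad
\E_i[\Delta_n\mid L,D]=(i-1)q^n+\frac{1-\lambda^{n+1}}{2p}.
\end{equation}
The first equality was shown in Appendix~\ref{pf-tail}. Both sides of the second start at $i$ and satisfy $x_{n+1}=qx_n+(1+\lambda^{n+1})/2$ for $n<L-1$, the left side by \eqref{eq-drift} and the right side because $q-p=\lambda$. Taking $n=L-1$ and using $1-\lambda=2p$,
\[
\E_i\Big[D\Big(\Delta_{L-1}+\frac{\sigma_{L-1}}{2p}\Big)\Big]
=\E\Big[D\Big((i-1)q^{L-1}+\lambda^{L-1}+\frac1{2p}\Big)\Big]=\beta+\gamma(i-1).
\]
By \eqref{eq-step}, the average in \eqref{eq-identity} therefore equals
\[
\sum_{i\geq\theta}\pi_i\big(\beta+\gamma(i-1)\big)=\big(\beta+\gamma(\theta-1)\big)R+\gamma M .
\]
Theorem~\ref{thm-stationary} now gives \eqref{eq-main}.\hfill$\square$

\section{Proof of Corollary \ref{cor-source}}\label{pf-source}
A transmission from $i\geq1$ leads either to $i+L$ or to a value below $L$. Hence $\nu_j=P_{j,j}(1)=0$ for $j\geq t_{max}$. Waiting steps and transmissions from $0$ lead to values below $\omega$. So, by \eqref{eq-kernel}, a state $j\geq\omega$ is entered only from the states $j-t\geq\tau+1$ with $1\leq t\leq t_{max}$, with probability $w_t$:
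\begin{equation}\label{eq-high}
\pi_j=\sum_{t=1}^{t_{max}}w_t\pi_{j-t}\qquad(j\geq\omega).
\end{equation}
Also by \eqref{eq-kernel}, $P_{i,j}=\nu_j$ whenever $j<\omega\leq i$. Merging the states $i\geq\omega$ therefore yields a finite Markov chain. Its balance equations are the first line of \eqref{eq-system}, and our vector satisfies all of \eqref{eq-system} by Lemma~\ref{lem-cycle}. Every state of this chain leads to $0$ with probability at least $p$, so the chain has a single closed class and its invariant vectors form a line. The normalization selects one point on that line.

The decomposition of $\bar\Delta_\tau$ is \eqref{eq-step} with $Y=\Delta$. For $\Sigma$ we use the summation from the proof of \cite[Theorem~3]{source}. By \eqref{eq-free}, $C(i,1)$ is affine in $i\geq\theta$, with slope $\E\sum_{n<L}q^n=\kappa$. Multiply \eqref{eq-high} by $C(j,1)=C(j-t,1)+\kappa t$ and sum over $j\geq\omega$:
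\[
\Sigma=\sum_{t=1}^{t_{max}}\Big[w_t\Big(\sum_{i=\omega-t}^{\omega-1}C(i,1)\pi_i+\Sigma\Big)+\kappa t\,\Pi_t\Big].
\]
Since $\Sigma\leq\bar\Delta_\tau<\infty$, solving for $\Sigma$ gives \eqref{eq-Sigma}.\hfill$\square$

\end{document}
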